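\documentclass[10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\tend}{\stackrel{\mathcal L}{\longrightarrow}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{popy}{Property}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\title{How many scales can a wavelet log-regression use?\\ A sharp threshold for the goodness-of-fit test of long memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Bardet and Bibi (2010) estimate the memory parameter $d$, and test the model, by a generalized least squares regression of log wavelet variances at the scales $a,2a,\dots,\ell a$. Their theorems keep $\ell$ fixed, while their implementation takes $\ell$ close to $n=N/a$, where $N$ is the sample size. We let $\ell$ grow, for a Gaussian process and a wavelet vanishing to order $k$ at the ends of its support. The chi-square test keeps its level if and only if $\ell=o(n^{2/(4k+4d+3)})$. At the threshold we obtain an explicit non-Gaussian limit, created by the two ends of the sample. The nominal variance of the estimator decreases to a positive limit. However, with the wavelet and the number of scales of that implementation, the estimator built on the exact asymptotic covariance matrix diverges in probability. A taper removes the boundary effect.
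\end{abstract}

\section{Introduction}
When the spectral density of a stationary process behaves like $|\lambda|^{-2d}$ at the origin, the logarithm of the variance of its wavelet coefficients is almost linear in the logarithm of the scale. Regression estimators of $d$ based on this fact were proposed by Abry and Veitch (1998). They were studied by Bardet {\it et al.} (2000, 2008), Moulines {\it et al.} (2007) and Roueff and Taqqu (2009); see Fa\"y {\it et al.} (2009) for a survey. If the line is fitted by generalized least squares (GLS), the residual sum of squares also gives a chi-square goodness-of-fit test, as in Bardet and Bertrand (2007). The limit theorems for these regressions keep the number of scales fixed. Moulines {\it et al.} (2008) let it grow for a wavelet Whittle estimator, but their scales are dyadic and no covariance matrix is inverted.

Bardet and Bibi (2010), hereafter BB, use all the shifts at the scales $a,2a,\dots,\ell a$. They find numerically that the asymptotic variance $\sigma_d^2(\ell)$ of their estimator decreases with $\ell$. In their simulations they therefore take $\ell=n/\log N$, with $n=N/a$, on the ground that the largest scale is still $o(N)$. This raises the question of how large $\ell$ may really be.

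The theory of many moment conditions (de Jong and Bierens, 1994, Donald {\it et al.}, 2003, Han and Phillips, 2006) does not give the answer. Here the statistics at neighbouring scales are almost collinear, and they are weighted by the inverse of their {\it limiting} covariance matrix. A term that is negligible at each scale can therefore dominate the weighted sum. To our knowledge, no limit theorem was available for this regression with $\ell\to\infty$. We obtain three results for Gaussian processes. In them, $k$ is the order to which the wavelet vanishes at the ends of its support.
\begin{enumerate}
\item The test has the nominal asymptotic level if and only if $\ell=o(n^{2/(4k+4d+3)})$. We find the limit law at this threshold. Beyond it, and up to $\ell=n/2$, the true model is rejected with probability tending to one. Thus a smoother wavelet allows fewer scales.
\item The variance $\sigma_d^2(\ell)$ has a positive limit, which the estimator attains when $\ell$ grows slowly. For the wavelet and the value of $\ell$ used in BB, the GLS estimator with the true matrix diverges in probability.
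\item If the squared coefficients are averaged with a smooth taper and $a\ge N^{1/3}$, the estimator and the test are both valid for $\ell=o(n^{1/3})$, whatever $k$.
\end{enumerate}

Several tools are borrowed. Viewing a GLS norm as a Sobolev interpolation norm is standard in kriging and kernel interpolation (Stein, 1999, Narcowich {\it et al.}, 2006). Best linear unbiased estimators for smooth errors are known to involve derivatives at the end points of the design (Dette {\it et al.}, 2019), which is the reason for the large weights found below. Tapering is a classical remedy for edge effects (Dahlhaus and K\"unsch, 1987).

Section \ref{Frame} gives the assumptions and the limit of $\sigma^2_d(\ell)$. The results on the test and on the estimator are in Section \ref{Main}. Section \ref{Pract} discusses the implementation and the taper, and Section \ref{Proofs} contains the proofs.

\section{The sample variance of wavelet coefficients at many scales}\label{Frame}
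Let $0\le d<1/2$ and $0<d'\le2$, let $k\ge3$ be an integer, and put
$$m:=2k+2+2d\ \ge 8 .$$

\noindent{\bf Assumption G$(d,d')$:} {\it $X=(X_t)_{t\in\Z}$ is a centered stationary Gaussian process, $\Cov(X_0,X_t)=\int_{-\pi}^\pi e^{it\lambda}f(\lambda)d\lambda$, and $f(\lambda)=c_0|\lambda|^{-2d}\rho^2(\lambda)$ with $c_0>0$, $\rho\ge0$ and $|\rho^2(\lambda)-1|\le C|\lambda|^{d'}$ on $[-\pi,\pi]$.}
\medskip

\noindent For $\psi:\R\to\R$, write $\widehat\psi(x)=\int\psi(t)e^{-ixt}dt$ and $M(s)=\int_0^\infty|\widehat\psi(x)|^2x^{s-1}dx$.
\medskip

\noindent{\bf Assumption W$(k,d)$:} {\it
\begin{enumerate}
\item $\psi$ vanishes outside $[0,1]$, its restriction to $[0,1]$ is ${\cal C}^\infty$, and $\int\psi(t)dt=\int t\psi(t)dt=0$;
\item $\psi$ has a zero of exact order $k$ at $0$ and at $1$; we set $p_0=\psi^{(k)}(0+)$ and $p_1=\psi^{(k)}(1-)$;
\item $M$ has no zero on the line $\Re s=\frac12-2d$.
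\end{enumerate}}

\noindent The last condition is mild:
\begin{popy}\label{mellin}
Under conditions 1 and 2, uniformly in $-1\le u\le3/4$,
\begin{equation}\label{Mas}
|M(u+it)|\sim\sqrt{2\pi}\,|p_0p_1|\,|t|^{u-2k-5/2}\qquad(|t|\to\infty),
\end{equation}
and condition 3 fails for at most finitely many $d\in[0,1/2)$. For $q\ge2$, the wavelet $\psi_{k,q}(t)=\frac{d^q}{dt^q}\big(t(1-t)\big)^{k+q}\,\I_{t\in[0,1]}$ satisfies Assumption W$(k,d)$ for every $d\in[0,1/2)$.
\end{popy}

\noindent As in BB, for an integer scale $A<N$ define
$$e(A,b)=\frac1{\sqrt A}\sum_{t}X_t\,\psi\Big(\frac{t-b}A\Big),\qquad T_N(A)=\frac1{N-A}\sum_{b=1}^{N-A}e^2(A,b).$$
Throughout, $a=a_N$ and $\ell=\ell_N$ are deterministic integers such that
\begin{equation}\label{scales}
n:=N/a\to\infty,\qquad n=o(a^{2d'}),\qquad 3\le\ell\le n/2 .
\end{equation}
The first two conditions are those of BB. For fixed $\ell$, their Proposition 1 is a central limit theorem at rate $\sqrt n$ for $Y=(\log T_N(ra))_{1\le r\le\ell}$. Its covariance matrix is $\Gamma=\Gamma_\ell(d)=(\gamma_{rr'})$, where
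$$\gamma_{rr'}=4\pi\,\frac{(rr')^{1-2d}}{K^2}\int_\R\frac{|\widehat\psi(r\lambda)|^2|\widehat\psi(r'\lambda)|^2}{|\lambda|^{4d}}\,d\lambda,\qquad K=\int_\R\frac{|\widehat\psi(x)|^2}{|x|^{2d}}\,dx .$$
The asymptotic variance of the GLS estimator of $d$ is then
\begin{equation}\label{sig}
\sigma_d^2(\ell)=\min\Big\{w'\Gamma w:\ \sum_{r\le\ell}w_r=0,\ \ 2\sum_{r\le\ell}w_r\log r=1\Big\}.
\end{equation}
\begin{prop}\label{limvar}
Under Assumption W$(k,d)$, $\sigma^2_d(\ell)$ decreases to a limit $\sigma_d^2(\infty)>0$.
\end{prop}

\section{The goodness-of-fit test and the estimator when $\ell\to\infty$}\label{Main}
Let $\widehat d$ be any pilot estimator with $\widehat d-d=O_P(n^{-1/4})$, for instance the ordinary least squares estimator on a fixed number of scales. Put $\widehat\Gamma=\Gamma_\ell(\widehat d\,)$. The test statistic of BB is
$$\widetilde T_N=n\min_{c,\delta\in\R}\ \big(Y_r-c-2\delta\log(ra)\big)_r'\ \widehat\Gamma^{-1}\,\big(Y_r-c-2\delta\log(ra)\big)_r ,$$
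and their estimator $\widetilde d_N$ is the minimizing $\delta$. We write $d^*_N$ for this estimator when $\widehat\Gamma$ is replaced by the true matrix $\Gamma$.

The limit law involves the first and the last wavelet coefficient at each scale. Let $Z_0,Z_1$ be independent complex Gaussian white noises, with $Z_j(-d\lambda)=\overline{Z_j(d\lambda)}$ and $\E|Z_j(d\lambda)|^2=d\lambda$. Define the real unit-variance processes
$$W_j(s)=\sqrt{\frac sK}\int_\R e^{-ijs\lambda}\,\frac{\widehat\psi(-s\lambda)}{|s\lambda|^{d}}\,Z_j(d\lambda),\qquad s>0,\quad j=0,1 .$$
With $S_p(\lambda)=\sum_{j\in\Z}|\lambda+2\pi j|^{-p}$, set
\begin{equation}\label{Xi}
\Xi=\frac{K}{4\pi^2}\int_0^{2\pi}\frac{S_{m+2}(\lambda)}{S_{2m}(\lambda)}\,d\lambda\ \sum_{j=0}^1\frac1{p_j^2}\int_0^1s^{m-1}W_j^2(s)\,ds .
\end{equation}
This variable is almost surely positive.

\begin{thm}\label{test}
Suppose that Assumptions G$(d,d')$ and W$(k,d)$ and (\ref{scales}) hold, that $\ell\to\infty$, and that $\ell^{\,m-1/2}/n\to\theta\in[0,\infty]$. If $\theta<\infty$, then
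$$\frac{\widetilde T_N-\ell}{\sqrt{2\ell}}\ \tend\ {\cal N}+\frac{\theta}{\sqrt2}\,\Xi ,$$
where ${\cal N}$ is standard Gaussian and independent of $\Xi$. If $\theta=\infty$, the left-hand side tends to $+\infty$ in probability.
\end{thm}

\noindent The quantile of order $1-\alpha$ of $\chi^2(\ell-2)$ is $\ell+\sqrt{2\ell}\,(z_{1-\alpha}+o(1))$, where $z_{1-\alpha}$ is the Gaussian quantile. By considering subsequences, the rejection probability of the test tends to $\alpha$ if and only if
$$\ell=o\big(n^{2/(4k+4d+3)}\big).$$
It tends to $1$ if and only if $\ell\,n^{-2/(4k+4d+3)}\to\infty$.

\begin{rem}
The mechanism is as follows. The relative error of $T_N(ra)$ is the sum of a bulk term of order $\sqrt{r/n}$, whose covariance is close to $\Gamma/n$, and a boundary term of order $r/n$. The boundary term is smaller, but it is rougher as a function of $r$, and $\Gamma^{-1}$ amplifies it. It adds about $\Xi\,\ell^m/n$ to the statistic.
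\end{rem}

\begin{thm}\label{est}
Suppose that Assumptions G$(d,d')$ and W$(k,d)$ and (\ref{scales}) hold.
\begin{enumerate}
\item[(i)] If $\ell\to\infty$ and $\ell^m=O(n)$, then $\sqrt n\,(\widetilde d_N-d)\tend{\cal N}(0,\sigma_d^2(\infty))$, and the same holds for $d_N^*$.
\item[(ii)] Let $\psi=\psi_{k,q}$ with $q\ge2$, and $\inf\rho>0$. If $\ell=o(n)$ and $\ell\ge n^{\vartheta}$ for some $\vartheta>2/(m-5)$, then $|d_N^*|\to\infty$ in probability.
\end{enumerate}
\end{thm}

\begin{rem}
Unlike Theorem \ref{test}, Theorem \ref{est} does not locate the transition: the range between $n^{1/m}$ and $n^{2/(m-5)}$ is left open. Part (ii) is proved for the true matrix only. We do not treat non-Gaussian processes or a data-driven $a$.
\end{rem}

\section{Consequences for the implementation}\label{Pract}
{\bf The choices made in BB.} Their wavelet $t^3(1-t)^3(t^3-\frac32t^2+\frac{15}{22}t-\frac1{11})$ equals $-\psi_{3,3}/1320$. For this wavelet the test is valid exactly when $\ell=o(n^{2/(15+4d)})$, and Theorem \ref{est}(ii) applies for any $\vartheta>2/3$. Suppose that $n$ is at least a positive power of $N$. Then the value $\ell=[2\log N]$ of their first step is admissible for both procedures. With the value $\ell=[n/\log N]$ of their second step, the rejection probability tends to one and, if $\inf\rho>0$, $d_N^*$ diverges.

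These statements are asymptotic, and they assume that the entries of the matrix are computed exactly. The constant is small: $\E\,\Xi$ is about $3\cdot10^{-7}$ for this wavelet and $d=0$. We have not rerun the simulations of BB, which use $N\le10^4$ and numerical integration, and we make no claim about them.
\medskip

\noindent{\bf A tapered sample variance.} Let $\omega\ge0$ be ${\cal C}^\infty$ with compact support in $(0,1)$ and $\int\omega=1$. Put $c_\omega=\int\omega^2$. Define $\widetilde T_N^\omega$ and $\widetilde d_N^{\,\omega}$ as above, with the same matrix $\widehat\Gamma$, but with $T_N(A)$ replaced by
$$T_N^\omega(A)=\frac1N\sum_b\omega(b/N)\,e^2(A,b).$$
\begin{thm}\label{taper}
Suppose that Assumptions G$(d,d')$ and W$(k,d)$ and (\ref{scales}) hold, that $a\ge N^{1/3}$, $\ell\to\infty$ and $\ell^3=o(n)$. Then
$$\frac{c_\omega^{-1}\widetilde T^\omega_N-\ell}{\sqrt{2\ell}}\tend{\cal N}(0,1)\qquad\mbox{and}\qquad\sqrt n\,(\widetilde d_N^{\,\omega}-d)\tend{\cal N}\big(0,c_\omega\,\sigma_d^2(\infty)\big).$$
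\end{thm}
\noindent The factor $c_\omega$ can be taken as close to $1$ as desired. The condition $a\ge N^{1/3}$ follows from (\ref{scales}) when $d'\le1$.

\section{Proofs}\label{Proofs}
Constants $c,C>0$ do not depend on $N$, $\ell$ or $r$, and $\jb{x}=1+|x|$. On $\mathbb C^\ell$ we use the dual norms
$$\|y\|^2=\|y\|_\ell^2=y^*\Gamma^{-1}y,\qquad |w|_\Gamma^2=w^*\Gamma w .$$
Inside $\|\cdot\|$, an expression indexed by $r$ denotes the vector of its values for $1\le r\le\ell$. Put
$$h(x)=h^0(x)=K^{-1/2}|x|^{-d}\,\widehat\psi(-x),\qquad h^1(x)=e^{-ix}h(x),\qquad h^j_r(\lambda)=\sqrt r\,h^j(r\lambda),\qquad g_r=|h_r|^2 .$$
Then $\int g_r=1$ and $\gamma_{rr'}=4\pi\int g_rg_{r'}$. Integration by parts gives, as $|x|\to\infty$,
\begin{equation}\label{has}
h(x)=Q(x)(p_1e^{ix}-p_0)+O(|x|^{-m/2-1}),\qquad Q(x)=(-1)^kK^{-1/2}|x|^{-d}(ix)^{-k-1}.
\end{equation}
Every derivative of $\widehat\psi$ is $O(\jb{x}^{-k-1})$, and $\widehat\psi$ has a zero of order at least two at $0$. Hence, for every integer $p\ge0$,
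\begin{equation}\label{symb}
|(x\partial_x)^ph^j(x)|+|\partial_x(x\partial_x)^ph^j(x)|\le C_p\,\jb{x}^{p-m/2}.
\end{equation}

\begin{proof}[Proof of Property \ref{mellin}]
Let $\Gamma_E$ be Euler's function and $R(y)=\int_0^{1-y}\psi(t)\psi(t+y)dt$. Then $|\widehat\psi(x)|^2=2\int_0^1R(y)\cos(xy)dy$. For $0<\Re s<1$, and by continuation for $-4<\Re s<1$,
$$M(s)=2\,\Gamma_E(s)\cos(\pi s/2)\int_0^1R(y)y^{-s}dy .$$
The function $R$ is smooth on $[0,1]$, and $R(1-y)\sim(-1)^kp_0p_1\,y^{2k+1}/(2k+1)!$ as $y\downarrow0$. After $2k+3$ integrations by parts, the modulus of the last integral at $s=u+it$ is equivalent to $|p_0p_1||t|^{-2k-2}$. Stirling's formula then gives (\ref{Mas}). In particular, $M$ has finitely many zeros in the strip.

The wavelet $\psi_{k,q}$ satisfies conditions 1 and 2, and $|\widehat\psi_{k,q}(x)|^2=c\,x^{-2k-1}J^2_{k+q+1/2}(x/2)$ for $x>0$. The Weber--Schafheitlin formula (Watson, 1944, \S13.41) states that, for $0<\Re z<2p+1$,
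$$\int_0^\infty J_p^2(x)x^{-z}dx=\frac{\Gamma_E(z)\,\Gamma_E(p+\frac{1-z}2)}{2^z\,\Gamma_E(\frac{1+z}2)^2\,\Gamma_E(p+\frac{1+z}2)} .$$
With the duplication formula, it gives $8\pi K^{-2}|M(\frac12-2d+it)|^2=\Phi(it)\Phi(-it)$, where
\begin{equation}\label{Phi}
\Phi(z)=c\ \frac{\Gamma_E\big(\frac{z+m-1/2}2\big)\,\Gamma_E\big(\frac{z+2q+1/2-2d}2\big)}{\Gamma_E\big(\frac{z+m+1/2}2\big)\,\Gamma_E\big(\frac{z+m+2k+2q+3/2}2\big)} .
\end{equation}
This function is analytic and has no zero in $\Re z>-3$, which proves condition 3. We note for later use that $|\Phi(z)|\asymp|z|^{-m}$ for large $z$ with $|\arg z|\le3\pi/4$.
\end{proof}

Put $\Sigma(t)=8\pi K^{-2}|M(\frac12-2d+it)|^2$. By Property \ref{mellin} and condition 3,
\begin{equation}\label{Sig}
\Sigma(t)\asymp\jb{t}^{-2m}\ \mbox{ on }\R,\qquad\Sigma(t)\sim c_*|t|^{-2m}\ \mbox{ as }|t|\to\infty,\qquad c_*=16\pi^2p_0^2p_1^2/K^2 .
\end{equation}
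Let $\mu_w=\sum_rw_r\sqrt r\,\delta_{\log r}$. Plancherel's formula for the Mellin transform gives $|w|^2_\Gamma=\frac1{2\pi}\int\Sigma\,|\widehat\mu_w|^2$. Call $F$ an {\it extension} of $y$ if $F(\log r)=r^{-1/2}y_r$ for all $r\le\ell$. By duality,
\begin{equation}\label{ext}
\|y\|^2=\min_F\frac1{2\pi}\int\frac{|\widehat F|^2}{\Sigma}\ \asymp\ \min_F\|F\|^2_{H^m(\R)},
\end{equation}
where $F$ runs over the extensions of $y$ and $H^m$ is the Sobolev space. For $y=\Gamma w$, the first minimum is attained at the function $F_w$ with $\widehat F_w=\Sigma\,\widehat\mu_w$.

\begin{proof}[Proof of Proposition \ref{limvar}]
Monotonicity is clear from (\ref{sig}). Multiply $e^{-u/2}$, $ue^{-u/2}$ and $e^{(1/2-m)u}$ by a smooth function equal to $0$ for $u\le-1$ and to $1$ for $u\ge0$. Then (\ref{ext}) gives
\begin{equation}\label{lines}
\|1\|+\|\log r\|+\|r^{1-m}\|\le C .
\end{equation}
Every $w$ in (\ref{sig}) therefore satisfies $1\le2|w|_\Gamma\|\log r\|\le C|w|_\Gamma$.
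\end{proof}

Three deterministic lemmas are needed. Fix a smooth function $\chi_*$ supported in $[1/2,2]$ such that $\sum_R\chi_*(r/R)=1$ on $[1,\ell]$, where $R$ runs over the powers of $2$ in $[1,2\ell]$.

\begin{lem}\label{norm}
\begin{enumerate}
\item[(a)] $\|y\|^2\le C\sum_rr^{2m-2}|y_r|^2$ and $\sum_rr^{2-2m}|w_r|^2\le C|w|_\Gamma^2$.
\item[(b)] If $|(r\partial_r)^p\chi|\le1$ on $(0,2\ell]$ for $0\le p\le m+1$, then $\|\chi(r)y_r\|\le C\|y\|$. If moreover $\chi=0$ on $[\ell_1,\infty)$ with $\ell_1\le\ell$, then $\|\chi(r)y_r\|\le C\|y\|_{\ell_1}$.
\item[(c)] $\|x_ry_r\|\le C\sqrt\ell\,\|x\|\,\|y\|$.
\item[(d)] If $\Omega\ge1$ and $|(r\partial_r)^py(r)|\le A\,\Omega^p$ on $[R/2,2R]$ for $0\le p\le m+1$, then
$$\|\chi_*(r/R)y(r)\|\le CA\,R^{-1/2}\min(\Omega,R)^m .$$
\item[(e)] If $\ell\le n^{1/3}$, then $|w'(\widehat\Gamma-\Gamma)w|\le\varepsilon_N|w|_\Gamma^2$ for all $w\in\R^\ell$, with $\varepsilon_N=o_P(\ell^{-1/2})$.
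\end{enumerate}
\end{lem}
\begin{proof}
(a) Take $\phi$ smooth, supported in $(-1/4,1/4)$, with $\phi(0)=1$. The extension $F(u)=\sum_rr^{-1/2}y_r\,\phi(r(u-\log r))$ is a sum of functions with disjoint supports. So $\|F\|_{H^s}^2\le C\sum r^{2s-2}|y_r|^2$ for integer $s$, and for $s=m$ by interpolation. The second inequality is dual to the first.

(b) Multiply an extension by $\chi(e^u)$, cut off smoothly between $e^u=\ell$ and $e^u=2\ell$.

(c) The space $H^m$ is an algebra, and a product of extensions of $x$ and $y$ is an extension of $(r^{-1/2}x_ry_r)$. Then apply (b) to a multiple of $\sqrt r$.

(d) The extension $e^{-u/2}\chi_*(e^u/R)y(e^u)$ and interpolation between integer orders give the bound with $\Omega^m$. Part (a) gives the bound with $R^m$.

(e) Let $\epsilon=1/24$, and let $\Sigma_\delta$ be the function $\Sigma$ with $d$ replaced by $\delta$, that is
$$\Sigma_\delta(t)=2\pi\, M(\tfrac12-2\delta+it)M(\tfrac12-2\delta-it)/M(1-2\delta)^2 .$$
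It is analytic in $\delta$, and by (\ref{Mas}) it is $O(\jb{t}^{-2m+2\epsilon})$ on a small complex disc centered at $d$. For $\delta$ close to $d$, Cauchy's inequality yields
$$|w'(\Gamma_\ell(\delta)-\Gamma)w|\le C|\delta-d|\,\|\mu_w\|^2_{H^{-m+\epsilon}} .$$
By (a), $\|\mu_w\|_{H^{-1}}\le C\sum\sqrt r|w_r|\le C\ell^m|w|_\Gamma$. Interpolation between $H^{-m}$ and $H^{-1}$ then gives $\|\mu_w\|^2_{H^{-m+\epsilon}}\le C\ell^{3\epsilon}|w|^2_\Gamma$. Thus $\varepsilon_N=O_P(n^{-1/4}\ell^{1/8})=o_P(\ell^{-1/2})$.
\end{proof}

\begin{lem}\label{szego}
Let $A\in{\cal C}^\infty([0,1])$ vanish near $0$, and let $\lambda\notin2\pi\Z$. As $\ell\to\infty$,
$$\ell^{1-2m}\,\big\|A(r/\ell)e^{ir\lambda}\big\|^2\longrightarrow\frac1{c_*S_{2m}(\lambda)}\int_0^1s^{2m-2}|A(s)|^2ds .$$
\end{lem}
\begin{proof}
Let $\phi$ be smooth with compact support, and let $P_T(u)=\phi(u)\exp(iTe^u)$. Regarding $\Sigma^{\pm1/2}$ as Fourier multipliers, we claim that
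\begin{equation}\label{packet}
\big\||T|^{\pm m}\,\Sigma^{\pm1/2}P_T-c_*^{\pm1/2}e^{\mp mu}P_T\big\|_{L^2}\to0\qquad(|T|\to\infty).
\end{equation}
Indeed, integration by parts shows that $\widehat P_T(t)=O((|T|+|t|)^{-p})$ for every $p$ when $t/T$ lies outside a suitable compact interval of $(0,\infty)$. On that interval, $|T|^{\pm m}\Sigma^{\pm1/2}(Tx)$ tends uniformly to $c_*^{\pm1/2}x^{\mp m}$, which is a uniform limit of polynomials. For a polynomial $q$, direct differentiation gives $q(-iT^{-1}\partial_u)P_T-q(e^u)P_T\to0$ in $L^2$. This proves (\ref{packet}).

Put $\lambda_j=\lambda+2\pi j$. By the Riemann--Lebesgue lemma, the functions $e^{\mp mu}P_{\ell\lambda_j}$ for distinct $j$ are asymptotically orthogonal.

{\it Upper bound.} Continue $A$ to a smooth function with compact support in $(0,\infty)$. If $\sum_{|j|\le J}c_j=1$, then
$$F(u+\log\ell)=\ell^{-1/2}e^{-u/2}A(e^u)\sum_{|j|\le J}c_j\exp(i\ell\lambda_je^u)$$
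defines an extension. By (\ref{ext}) and (\ref{packet}), the upper limit is at most $c_*^{-1}\sum c_j^2|\lambda_j|^{2m}\int_0^\infty s^{2m-2}|A|^2$. Take $c_j$ proportional to $|\lambda_j|^{-2m}$, let $J\to\infty$, and choose the continuation so that $\int_1^\infty s^{2m-2}|A|^2$ is arbitrarily small.

{\it Lower bound.} Let $w_r=A_1(r/\ell)e^{ir\lambda}$, with $A_1$ smooth and compactly supported in $(0,1)$. By Poisson's formula, the measure $\mu_w$ translated by $-\log\ell$ equals $\ell^{3/2}e^{3u/2}A_1(e^u)\sum_j\exp(i\ell\lambda_je^u)\,du$. By (\ref{packet}), which also controls the tail of this series,
$$|w|_\Gamma^2\sim\ell^{3-2m}c_*S_{2m}(\lambda)\int s^{2-2m}|A_1|^2 .$$
For $y_r=A(r/\ell)e^{ir\lambda}$ we have $\ell^{-1}w^*y\to\int\overline{A_1}A$. Use $\|y\|\ge|w^*y|/|w|_\Gamma$, and let $A_1$ approach $s^{2m-2}A$.
\end{proof}

For $(\lambda,\mu)\in\R^2$, write $v=\lambda-\mu$, $\Lambda=\max(|\lambda|,|\mu|)$ and $\nu=\min(|\lambda|,|\mu|)$. Define
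$$G_r(\lambda,\mu)=\frac{g_r(\lambda)+g_r(\mu)}2,\qquad\kappa^j_r(\lambda,\mu)=\frac{G_r(\lambda,\mu)-h^j_r(\lambda)\overline{h^j_r(\mu)}}{iv}\quad(j=0,1).$$
\begin{lem}\label{kern}
We have $\|g_r(\lambda)\|+\ell^{-1}\|\partial_\lambda g_r(\lambda)\|\le C\sqrt\ell\,\jb{\lambda}^{-m}$, and
\begin{align}
\|\kappa^j_r(\lambda,\mu)\|^2&\le\frac{C\ell^3}{\jb{\ell v}^2}\Big(\jb{\nu}^{-2m}+\frac{\jb{\ell\Lambda}^m}{\jb{\ell\nu}^m}\jb{\Lambda}^{-2m}\Big)\label{k1}\\
&\le C\ell^3\jb{\ell v}^{-2}\jb{\nu}^{-2m}+C\ell^{m+1}\jb{\Lambda}^{-m-2}\jb{\ell\nu}^{-m}.\label{k2}
\end{align}
\end{lem}
\begin{proof}
We apply Lemma \ref{norm}(d) and (\ref{symb}) on each block $R$, using $\min(\jb{R\lambda},R)\le2\jb{R\lambda}/\jb{\lambda}$.

For $g_r(\lambda)$, take $A=CR\jb{R\lambda}^{-m}$ and $\Omega=\jb{R\lambda}$. The block has norm at most $CR^{1/2}\jb{\lambda}^{-m}$. For $\partial_\lambda g_r(\lambda)$ there is one more factor $R$.

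For $h^j_r(\lambda)\overline{h^j_r(\mu)}$, take $A=CR\jb{R\Lambda}^{-m/2}\jb{R\nu}^{-m/2}$ and $\Omega=\jb{R\Lambda}$. When $R|v|\ge1$, it follows that the block of $\kappa^j$ has norm at most
$$\frac{CR^{3/2}}{\jb{Rv}}\Big(\jb{\nu}^{-m}+\frac{\jb{R\Lambda}^{m/2}}{\jb{R\nu}^{m/2}}\jb{\Lambda}^{-m}\Big).$$
When $R|v|<1$, note that the numerator of $\kappa_r^j$ and its derivatives in $r$ vanish at $\lambda=\mu$. By the mean value theorem and (\ref{symb}), we can take $A=CR^2\jb{R\lambda}^{-m}$ and $\Omega=\jb{R\lambda}$ for $\kappa^j_r$ itself. So the same bound holds.

This bound, divided by $R^{1/2}$, increases with $R$. Summing over $R$ gives (\ref{k1}). For (\ref{k2}), distinguish the case $\nu\ge\Lambda/2$ from the case $\nu<\Lambda/2$, in which $|v|\ge\Lambda/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{test}]
Put
$$D=\frac{\ell^m}n,\qquad x_r=\frac{T_N(ra)}{c_0K(ra)^{2d}}-1,\qquad y_r=\log(1+x_r).$$
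The proof has five steps. In Steps 1 to 3 we assume $\ell\le n^{1/3}$. Steps 1 and 2 also apply when $\ell$ is bounded.
\medskip

\noindent{\bf Step 1: decomposition.} Write $X_t=\int_{-\pi a}^{\pi a}e^{it\lambda/a}\sqrt{f(\lambda/a)/a}\;Z(d\lambda)$, where $Z$ is a white noise on $\R$ as in Section \ref{Main}. Let $I(\kappa)$ be the double Wiener--It\^o integral of $\kappa(\lambda,\mu)$ with respect to $Z(d\lambda)\overline{Z(d\mu)}$. Then $\E\|I(\kappa_r)\|^2\le2\iint\|\kappa_r(\lambda,\mu)\|^2$. Define the bulk and boundary terms by
$$B_r=I\big(G_r\,\Delta(v)\big),\qquad L_r=I\big(\kappa_r^0-e^{inv}\kappa^1_r\big),\qquad\mbox{where }\Delta(v)=\int_0^1e^{insv}ds .$$
Since $|\Delta(v)|\le C\jb{nv}^{-1}$ and $\Lambda\le\nu+|v|$, Lemma \ref{kern} gives
\begin{equation}\label{weighted}
n\iint\jb{\Lambda}^{4/5}\|G_r\|^2|\Delta|^2\le C\ell,\qquad\iint\jb{\Lambda}^{4/5}\|\kappa^j_r\|^2\le C\ell^m .
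\end{equation}
We prove that, with $\beta=\E x$,
\begin{equation}\label{dec}
x=\beta+B+L/n+{\cal R},\qquad n\|\beta\|^2=o(1+D),\qquad n\,\E\|{\cal R}\|^2\le Cn^{-1/5}(\ell+D).
\end{equation}

By Poisson's formula,
\begin{equation}\label{erep}
e(ra,b)=\sqrt{c_0K}\,(ra)^d\int e^{ib\lambda/a}H_r(\lambda)Z(d\lambda),
\end{equation}
where $H_r(\lambda)=\sqrt{r/K}\,|r\lambda|^{-d}\rho(\lambda/a)\sum_{j\in\Z}\widehat\psi(-r(\lambda+2\pi aj))\,\I_{|\lambda|\le\pi a}$. Let $\rho_a(\lambda)=\rho(\lambda/a)\I_{|\lambda|\le\pi a/2}$. Then $H_r=\rho_ah_r+\epsilon_r$, with $|\epsilon_r(\lambda)|\le C\sqrt r\,|r\lambda|^{-d}(ra)^{-k-1}\I_{|\lambda|\le\pi a}$. Hence
\begin{equation}\label{alias}
\int|\epsilon_r|^2\le C(ra)^{1-m},\qquad\int|h_r\epsilon_r|\le C(ra)^{-k-1}.
\end{equation}

{\it The mean.} We have $\beta_r=\int g_r\phi+O((ra)^{-k-1})$, where $\phi=\rho_a^2-1$ satisfies $|\phi(\lambda)|\le C|\lambda/a|^{d'}$ on $\R$. By Lemma \ref{norm}(a) and $n=o(a^4)$, the $O$-term contributes to $n\|\beta\|^2$ at most
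\begin{equation}\label{al1}
Cn\,\ell^{m-1+2d}a^{-2k-2}\le CD\,n^2a^{-8}=o(D).
\end{equation}
By duality, $\|\int_{|\lambda|\le1}g_r\phi\|^2\le\int_{-1}^1\phi^2\le Ca^{-2d'}$. Next put $\phi_1=K^{-1}|\lambda|^{-m}\phi\,\I_{|\lambda|>1}$. By (\ref{has}),
$$\int_{|\lambda|>1}g_r\phi=r^{1-m}\big((p_0^2+p_1^2)\widehat\phi_1(0)-2p_0p_1\widehat\phi_1(r)\big)+O(r^{-m}a^{-d'}).$$
The $2\pi$-periodization of $\phi_1$ is $O(a^{-d'})$, so $\sum_{r\ge0}|\widehat\phi_1(r)|^2\le Ca^{-2d'}$. By (\ref{lines}) and Lemma \ref{norm}(a), this vector also has norm $O(a^{-d'})$. Since $na^{-2d'}\to0$, the bound on $\beta$ follows.

{\it The fluctuations.} We have $x_r-\beta_r=I\big(H_r(\lambda)\overline{H_r(\mu)}\Delta_r(v)\big)$, where
$$\Delta_r(v)=\frac1{N-ra}\sum_{b=1}^{N-ra}e^{ibv/a}=\frac{iv/a}{1-e^{-iv/a}}\cdot\frac{e^{i(n-r)v}-1}{i(n-r)v}.$$
Here $|\Delta_r|\le1$, the integral of $|\Delta_r|^2$ over a period is $2\pi/(n-r)$, and $|h_r|^2\le Cr$. By (\ref{alias}) and $a^{1-m}\le1/n$, the terms containing $\epsilon_r$ have variance at most $C(r/n)(ra)^{1-m}$. The same bounds show that
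\begin{equation}\label{single}
|\beta_r|\le Ca^{-d'},\qquad\Var x_r\le Cr/n\qquad\mbox{for all }r\le n/2 .
\end{equation}
By Lemma \ref{norm}(a), the terms containing $\epsilon_r$ contribute to $n\E\|{\cal R}\|^2$ at most
\begin{equation}\label{al2}
C\ell^{m+1}a^{1-m}=CD\,\ell\,n\,a^{1-m}\le CD\,n^{-5/12}.
\end{equation}
The definition of $\kappa^0$ and $\kappa^1$ gives the identity
$$h_r(\lambda)\overline{h_r(\mu)}\ \frac{e^{i(n-r)v}-1}{iv}=n\,G_r\Delta(v)+\kappa_r^0-e^{inv}\kappa_r^1 .$$
So the remaining kernel is
$$\frac n{n-r}\,\Pi\cdot\Big(G_r\Delta+\frac{\kappa^0_r-e^{inv}\kappa^1_r}n\Big),\qquad\Pi=\rho_a(\lambda)\rho_a(\mu)\frac{iv/a}{1-e^{-iv/a}} .$$
The factor $\Pi$ does not depend on $r$, and
$$|\Pi-1|^2\le C\min(1,\Lambda/a)^{2\min(1,d')}\le C(\Lambda/a)^{2d'/5}\le Cn^{-1/5}\jb{\Lambda}^{4/5}.$$
By Lemma \ref{norm}(b), multiplication by $r/(n-r)$ has norm $O(\ell/n)$. With (\ref{weighted}), this proves (\ref{dec}).
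\medskip

\noindent{\bf Step 2: the bulk term.} Suppose that $\ell^3=o(n)$. Let $\xi=\sqrt n\,\Gamma^{-1/2}B$ and $(\phi_i(\lambda))_i=\Gamma^{-1/2}(g_r(\lambda))_r$. Since $n\int|\Delta|^2=2\pi$ and $4\pi\int\phi_i\phi_j=\delta_{ij}$,
$$\delta_{ij}-\Cov(\xi_i,\xi_j)=\frac n2\iint(\phi_i(\lambda)-\phi_i(\mu))(\phi_j(\lambda)-\phi_j(\mu))\,|\Delta(v)|^2 .$$
This matrix is nonnegative, so $\Cov\xi\le\mathrm{Id}$. By Lemma \ref{kern}, its trace is at most $Cn^{-1}\ell\int\min(1,\ell^2v^2)v^{-2}dv\le C\ell^2/n$.

The variable $\xi_i$ is the centered quadratic form in $Z$ associated with the operator $A_i=\frac{\sqrt n}2(\phi_i{\cal D}+{\cal D}\phi_i)$. Here ${\cal D}$ is convolution by $\Delta$, which has norm $2\pi/n$. By Lemma \ref{kern}, $\sup|\phi_i|\le C\sqrt\ell$. Hence
\begin{equation}\label{op}
\|A_i\|_{op}^2\le C\ell/n,\qquad\|A_i\|_{HS}\le1 .
\end{equation}
We use two results of Ledoux {\it et al.} (2015, Proposition 3.1 and Section 5). A vector $\xi$ in the second Wiener chaos has the Stein kernel $\tau_{ij}=\frac12\E[(\nabla\xi_i,\nabla\xi_j)\,|\,\xi]$, where $\nabla$ is the Malliavin derivative. Its squared quadratic Wasserstein distance to ${\cal N}(0,\mathrm{Id})$ is at most $\E\|\tau-\mathrm{Id}\|^2_{HS}$.

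Here $\E\tau=\Cov\xi$ and $\Var\tau_{ij}\le C\|A_iA_j\|^2_{HS}\le C\ell/n$. So $\xi$ can be coupled with a standard Gaussian vector with mean squared error $O(\ell^3/n)$. If $\ell\to\infty$, it follows that
\begin{equation}\label{bulk}
(|\xi|^2-\ell)/\sqrt{2\ell}\ \tend\ {\cal N}(0,1).
\end{equation}

This statistic is asymptotically independent of any fixed number of single integrals $\int u\,dZ$, even if the integrands depend on $N$. Indeed, let $P$ be the projection on the span of the integrands. Replacing $A_i$ by $(\mathrm{Id}-P)A_i(\mathrm{Id}-P)$ makes $\xi$ independent of these integrals. By (\ref{op}), the mean squared change in $\xi$ is $O(\ell^2/n)$.
\medskip

\noindent{\bf Step 3: the boundary term.} Let $\ell\to\infty$, and put $W_{j,N}(s)=\int e^{ijn\mu}h^j_{\ell s}(\mu)Z(d\mu)$. This process has the law of $W_j$. Since $n/\ell\to\infty$, the covariances between $W_{0,N}$ and $W_{1,N}$ tend to $0$ by the Riemann--Lebesgue lemma.

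For a real smooth $\chi$, define $\Xi_N(\chi)$ by (\ref{Xi}) with $\chi W_{j,N}$ in place of $W_j$, and $\Xi(\chi)$ with $\chi W_j$ in place of $W_j$. Riemann sums approximate $\Xi_N(\chi)$ in $L^1$, uniformly in $N$. Hence $\Xi_N(\chi)\tend\Xi(\chi)$. When $\ell^3=o(n)$, it is also asymptotically independent of the statistic in (\ref{bulk}). We prove that, in probability,
\begin{equation}\label{edge}
\ell^{-m}\|\chi(r/\ell)L_r\|^2-\Xi_N(\chi)\to0,\qquad\ell^{-m}\|{\cal P}L\|^2\to0 .
\end{equation}
Here ${\cal P}$ is the projection on the span of $(1)_r$ and $(\log r)_r$ that is orthogonal for $\|\cdot\|$.

Fix a small $\eta>0$. Let $\chi_\eta(s)=\chi(s)\chi_0(s/\eta)$, where $\chi_0$ is smooth, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. We make three approximations, whose errors are measured by $\E\|\cdot\|^2$.
\begin{itemize}
\item Replace $\chi$ by $\chi_\eta$. By Lemma \ref{norm}(b), and (\ref{weighted}) applied with $\lceil2\eta\ell\rceil$ scales, the error is $O((\eta\ell)^m)$.
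\item Restrict the kernels to the set $\{\eta\le|\lambda|\le1/\eta,\ |\mu|\le1/(\eta\ell)\}$ and its image under $(\lambda,\mu)\mapsto(-\mu,-\lambda)$. By (\ref{k2}), the error is $O(\eta\ell^m+\ell^2)$. The two sets give equal contributions.
\item On the first set, drop $G_r$, replace $1/v$ by $1/\lambda$, and keep from (\ref{has}) only the leading oscillating part of $h^j_r(\lambda)$. This part is $r^{(1-m)/2}Q(\lambda)p_1e^{ir\lambda}$ for $j=0$, and $-r^{(1-m)/2}Q(\lambda)p_0e^{-ir\lambda}$ for $j=1$. The term $G_r/v$ has squared norm $O(\ell)$. The leading non-oscillating part gives a kernel of squared norm $O(\ell^{1-m})$, by Lemma \ref{norm}(d). The other discarded terms are $O(\ell^{-m/2})$ for $r\ge\eta\ell$, so they have squared norm $O(\ell^{m-1})$ by Lemma \ref{norm}(a). For fixed $\eta$, the error is $o(\ell^m)$.
\end{itemize}
The two frequency bands are disjoint, so the remaining double integrals are products of single integrals. We are left with
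$$L_r^\eta=-2\,\ell^{(1-m)/2}\big(p_1\,\alpha_0(r/\ell)\,U(r)+p_0\,\alpha_1(r/\ell)\,U(n-r)\big),\qquad U(t)=\int_{\eta\le|\lambda|\le1/\eta}e^{it\lambda}\frac{Q(\lambda)}{i\lambda}Z(d\lambda).$$
Here $\alpha_j(s)=\chi_\eta(s)s^{(1-m)/2}W^\eta_{j,N}(s)$, and $W_{j,N}^\eta$ is $W_{j,N}$ with the integral restricted to $|\mu|\le1/(\eta\ell)$. Each $\alpha_j$ is smooth and has a law that does not depend on $N$. The pair $(\alpha_0,\alpha_1)$ is independent of $U$.

Condition on $(\alpha_0,\alpha_1)$. The sequence $(U(r))_{r\in\Z}$ has a bounded spectral density. So $L^\eta$ is Gaussian, with a covariance matrix of operator norm $O_P(\ell^{1-m})$. Also $\|\Gamma^{-1}\|_{op}\le C\ell^{2m-2}$ by Lemma \ref{norm}(a). The conditional covariance of $\Gamma^{-1/2}L^\eta$ therefore has eigenvalues $O_P(\ell^{m-1})$. It follows that $\|{\cal P}L^\eta\|^2=O_P(\ell^{m-1})$, and that $\|L^\eta\|^2$ has conditional variance $O_P(\ell^{2m-1})$.

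It remains to compute the conditional mean. The spectral density of $U$ has bounded variation, so $\Cov(U(r),U(n-r'))=O(1/n)$. Bounding the trace by Hilbert--Schmidt norms, the cross term between the two ends is $O_P(\ell^{m+1/2}/n)=o_P(\ell^m)$. The term with index $j$ equals
$$\frac{4p_{1-j}^2}K\,\ell^{1-m}\int_{\eta\le|\lambda|\le1/\eta}|\lambda|^{-m-2}\,\big\|\alpha_j(r/\ell)e^{ir\lambda}\big\|^2d\lambda .$$
By Lemma \ref{szego}, with Lemma \ref{norm}(a) for domination, this is
$$\ell^m\,\frac{4p_{1-j}^2}{Kc_*}\int_{\eta\le|\lambda|\le1/\eta}\frac{|\lambda|^{-m-2}}{S_{2m}(\lambda)}d\lambda\int_0^1s^{m-1}\big(\chi_\eta W^\eta_{j,N}\big)^2ds+o_P(\ell^m).$$
By (\ref{Sig}), $4p_{1-j}^2/(Kc_*)=K/(4\pi^2p_j^2)$. As $\eta\to0$, the first integral tends to $\int_0^{2\pi}S_{m+2}/S_{2m}$, and $\E\int_0^1(W^\eta_{j,N}-W_{j,N})^2\to0$ uniformly in $N$. This proves (\ref{edge}).
\medskip

\noindent{\bf Step 4: the case $D=O(\ell)$.} Here $\ell=O(n^{1/7})$. By (\ref{weighted}) and (\ref{dec}), $n\|x\|^2=O_P(\ell)$ and $n\|{\cal R}\|^2=o_P(1)$. Expand the logarithm in a power series and apply Lemma \ref{norm}(c). This gives
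\begin{equation}\label{log}
\sqrt n\,\|y-x\|=O_P\big(\sqrt{n\ell}\,\|x\|^2\big)=O_P\big(\sqrt{\ell^3/n}\big)=o_P(1).
\end{equation}

Let $\zeta=n^{-1/2}\Gamma^{-1/2}L$, so that $\E|\zeta|^2\le CD$. We show that $\xi'\zeta=O_P(\sqrt D)$. By (\ref{k2}), $\|\kappa^j_r\|\le C\ell^{(m+1)/2}\jb{v}^{-1}$. Hence
$$|\E\,\xi'\zeta|\le2\iint\|G_r\|\,|\Delta|\,\big(\|\kappa^0_r\|+\|\kappa_r^1\|\big)\le C\ell^{m/2+1}\frac{\log n}n=o(\sqrt D).$$
Moreover,
$$\Var(\xi'\zeta)=\sum_{i,j}\Big(\E\xi_i\xi_j\,\E\zeta_i\zeta_j+\E\xi_i\zeta_j\,\E\xi_j\zeta_i+\mathrm{cum}(\xi_i,\zeta_i,\xi_j,\zeta_j)\Big).$$
Since $\Cov\xi\le\mathrm{Id}$, each of the first two sums is at most $\E|\zeta|^2$; for the second one, use $\sum_i(\E\xi_i\zeta_j)^2\le\E\zeta_j^2$. The cumulant is a fixed linear combination of traces of products of the four associated operators. It is therefore bounded by $C\|A_i\|_{op}\|A_j\|_{op}(\E\zeta_i^2\,\E\zeta_j^2)^{1/2}$. By (\ref{op}), the third sum is $O(D\ell^2/n)$. Thus $\xi'\zeta=O_P(\sqrt D)=o_P(\sqrt\ell+D)$.

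The vector $b=\sqrt n\,\Gamma^{-1/2}\beta$ is deterministic, with $|b|^2=o(1+D)$. So $b'\xi=O_P(|b|)$ and $b'\zeta=o_P(1+D)$. Also $n\|{\cal P}y\|^2=O_P(1)+o_P(D)$, by $\Cov\xi\le\mathrm{Id}$ and (\ref{edge}). By Lemma \ref{norm}(e), replacing $\widehat\Gamma$ by $\Gamma$ changes $\widetilde T_N$ by $o_P(\sqrt\ell)$. Altogether,
$$\widetilde T_N=n\|y\|^2-n\|{\cal P}y\|^2+o_P(\sqrt\ell)=|\xi|^2+D\,\Xi_N(1)+o_P(\sqrt\ell+D).$$
Since $D/\sqrt\ell\to\theta$ and $\Xi>0$, Steps 2 and 3 prove the theorem in this case, for finite or infinite $\theta$.
\medskip

\noindent{\bf Step 5: the case $D/\ell\to\infty$.} By passing to subsequences, this is the only case left. The expansion (\ref{log}) is no longer available, and we show directly that $\widetilde T_N/\ell\to\infty$ in probability.

Let $\ell_1=\min(\ell,[n^{1/3}])$ and $D_1=\ell_1^m/n$. Then $D_1/\ell\to\infty$, because $m\ge8$ and $\ell\le n$. Fix a nonzero smooth $\chi$ with compact support in $(1/2,1)$. By (\ref{dec}) and (\ref{edge}), applied with $\ell_1$ scales,
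\begin{equation}\label{big}
n\,\|\chi(r/\ell_1)x_r\|_{\ell_1}^2/D_1\ \tend\ \Xi(\chi)>0 .
\end{equation}
By (\ref{single}) and Lemma \ref{norm}(e), the following hold with probability tending to one:
$$\max_{r\le\ell_1}|y_r|\le1,\qquad|y_1|+|y_2|\le\sqrt{\ell/n},\qquad\Gamma_{\ell_1}(\widehat d\,)\le2\,\Gamma_{\ell_1}(d).$$
Suppose that, in addition, $\widetilde T_N\le C_0\ell$. The constants below may depend on $C_0$.

Deleting scales decreases a GLS norm. So there are $c_1,c_2$ with $\|y_r-c_1-c_2\log r\|_{\ell_1}\le C\sqrt{\ell/n}$. The first two coordinates give $|c_1|+|c_2|\le C\sqrt{\ell/n}$. By (\ref{lines}), $\|y\|_{\ell_1}\le C\sqrt{\ell/n}$.

Let $F$ be the minimal extension of $(y_r)_{r\le\ell_1}$. Put $F_1(u)=e^{u/2}\chi_1(e^u/\ell_1)F(u)$, where $\chi_1$ is smooth, supported in $(1/2,1)$, and equal to $1$ on the support of $\chi$. Then
$$\|F_1\|_{H^m}\le C\sqrt{\ell_1\ell/n},\qquad\mbox{and so}\quad\sup|F_1'|\le C\sqrt{\ell_1}.$$
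The values $F_1(\log r)=\chi_1(r/\ell_1)y_r$ are bounded, and on the support of $F_1$ the points $\log r$ are $O(1/\ell_1)$ apart. Hence $\sup|F_1|\le C$.

Moser's inequality (Bahouri {\it et al.}, 2011, Theorem 2.87) gives $\|e^{F_1}-1\|_{H^m}\le C\|F_1\|_{H^m}$, with a constant that depends only on $m$ and $\sup|F_1|$. Now $e^{-u/2}\chi(e^u/\ell_1)(e^{F_1(u)}-1)$ is an extension of $(\chi(r/\ell_1)x_r)$. Therefore $n\|\chi(r/\ell_1)x_r\|^2_{\ell_1}\le C\ell$. By (\ref{big}), this event has probability tending to $0$. Thus $\Pr(\widetilde T_N\le C_0\ell)\to0$ for every $C_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{est}(i)]
Let $w=w^{(\ell)}$ be the minimizer in (\ref{sig}), so that $d_N^*-d=w'y$. For a fixed $\ell_0$, complete $w^{(\ell_0)}$ with zeros. By orthogonality, $|w-w^{(\ell_0)}|_\Gamma^2=\sigma_d^2(\ell_0)-\sigma_d^2(\ell)$.

We have $\Cov(\sqrt nB)\le\Gamma$. Since $D=O(1)$, (\ref{dec}) and (\ref{log}) give $\sqrt n\|y-B\|=O_P(1)$. So $\sqrt n(w-w^{(\ell_0)})'y\to0$ in probability when $N\to\infty$ and then $\ell_0\to\infty$. For fixed $\ell_0$, Steps 1 and 2 above give $\sqrt n\,(w^{(\ell_0)})'y\tend{\cal N}(0,\sigma_d^2(\ell_0))$. This proves the result for $d_N^*$.

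Let $\widehat w$ be the weights computed from $\widehat\Gamma$. The optimality of $w$ and of $\widehat w$ gives $|\widehat w-w|^2_\Gamma=\widehat w'(\Gamma-\widehat\Gamma)(\widehat w-w)$. By Lemma \ref{norm}(e), $|\widehat w-w|_\Gamma=o_P(\ell^{-1/2})$. Since $\sqrt n\|y\|=O_P(\sqrt\ell)$, we get $\sqrt n(\widetilde d_N-d_N^*)=o_P(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{est}(ii)]
We show that one of the weights is very large. We then perturb the data in a way that essentially affects only the corresponding scale. Fix an integer $J>\max(m+1,2k+q)$.
\medskip

\noindent{\bf Step 1: a large weight.} We prove that, for every $\epsilon>0$ and all large $\ell$,
\begin{equation}\label{large}
\max_r|w_r|\ge\ell^{\,m-3-\epsilon}.
\end{equation}
We may assume that $\epsilon$ is small and that $m'=m-\frac12-\epsilon$ is not an integer.

By optimality, $(\Gamma w)_r=c_1+c_2\log r$. Here $|c_1|=|(\Gamma w)_1|\le C$, and $c_2=2\sigma_d^2(\ell)\in[c,C]$ by Proposition \ref{limvar}. The function
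$$E(u)=F_w(u)-(c_1+c_2u)e^{-u/2}$$
vanishes at $\log1,\dots,\log\ell$. Since $\|F_w\|_{H^m}\le C$, it is bounded in the H\"older space ${\cal C}^{m'}([0,\infty))$. Each $u\in[0,\log\ell]$ is within $Ce^{-u}$ of $[m']+1$ zeros of $E$. Rolle's theorem therefore gives the first of the bounds
\begin{equation}\label{Ebound}
|E(u)|\le Ce^{-m'u}\quad(0\le u\le\log\ell),\qquad|E(u)|\le C\jb{u}e^{-u/2}\quad(u\le0).
\end{equation}
The second holds because $F_w$ is bounded.

Define $\delta$ by $\delta^{-m}=\ell^{m'-1/2}$, so that $\delta\to0$ and $\delta\ell\ge1$. Let $\varphi$ be the function on $[0,\infty)$ with Laplace transform
$$\varphi^\sharp(z)=(1+\delta z)^{-J}/\Phi(z),$$
where $\Phi$ is given by (\ref{Phi}). By Cauchy's inequalities, the $p$-th derivative of $t\mapsto\varphi^\sharp(-1+it)$ is $O(\jb{t}^{m-p}\jb{\delta t}^{-J})$. Invert the transform on the line $\Re z=-1$, with $p=0$, $2$ and $J$ integrations by parts. This yields
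$$e^s|\varphi(s)|\le C\min\big(\delta^{-m-1},\ \delta^{-m+1}s^{-2},\ s^{-J}\big).$$
In particular, $\int_0^1|\varphi|\le C\delta^{-m}$, and $|\varphi(s)|\le Ce^{-s}$ for $s\ge1$. By (\ref{Ebound}),
$$\int_0^\infty|E(\log\ell-s)\,\varphi(s)|\,ds\le C\ell^{-m'}\delta^{-m}+C\ell^{-1}\le C\ell^{-1/2}.$$
Since $\varphi^\sharp(-1/2)\to1/\Phi(-1/2)>0$ and $(\varphi^\sharp)'(-1/2)$ is bounded, it follows that
\begin{equation}\label{lowb}
\int_0^\infty F_w(\log\ell-s)\varphi(s)ds=\ell^{-1/2}\big(c_2\,\varphi^\sharp(-\tfrac12)\log\ell+O(1)\big)\ge c\,\ell^{-1/2}\log\ell .
\end{equation}

On the other hand, $\Sigma(t)=\Phi(it)\Phi(-it)$. So the left-hand side of (\ref{lowb}) equals
$$\sum_rw_r\sqrt r\ \frac1{2\pi i}\int_{\Re z=0}\Phi(-z)(1+\delta z)^{-J}(\ell/r)^z\,dz .$$
Move the line of integration to $\Re z=-1/(2\delta)$, where $|\Phi(-z)|\le C\delta^m$. The integral is then $O(\delta^{m-1}(r/\ell)^{1/(2\delta)})$. Since $\sum_r(r/\ell)^{1/(2\delta)}\le1+2\delta\ell$, the sum is at most $C\ell^{3/2}\delta^m\max|w_r|$. Comparison with (\ref{lowb}) gives (\ref{large}).

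Let $r_0$ be an index at which $|w_r|$ is largest. By Lemma \ref{norm}(a), $|w_r|\le Cr^{m-1}$. Hence $r_0\to\infty$.
\medskip

\noindent{\bf Step 2: a perturbation.} Let $z$ now be a smooth function supported in $(-1/4,1/4)$, with $z^{(2J-k-2)}(0)\ne0$. With $\nabla_t$ the unit difference operator in $t$, put
$$V_t=a^{d-1/2}(a\nabla_t)^{2J}z(t/a-r_0).$$
For large $N$, this sequence is supported in $|t-r_0a|<a/3$. Its Fourier transform is $O(a^{d+1/2}\jb{a\lambda}^{-2})$ on $[-\pi,\pi]$. As $\inf\rho>0$, we get $\int|\widehat V|^2/f\le C$.

After multiplying $z$ by a small constant, the Cauchy--Schwarz inequality gives $(\sum c_tV_t)^2\le\Var\sum c_tX_t$ for all finite sums. We may therefore write $X=X^\circ+\tau V$, with $\tau$ standard Gaussian and independent of the Gaussian vector $X^\circ$. Let $X'=X^\circ+\tau'V$, with $\tau'$ an independent copy of $\tau$. In the rest of this proof, primes denote quantities computed from $X'$. Given $X^\circ$, the samples $X$ and $X'$ are independent and identically distributed. Hence, for every $C_0$,
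$$\Pr(|d_N^*|\le C_0)^2\le\Pr\Big(\Big|\sum_rw_r(y'_r-y_r)\Big|\le2C_0\Big).$$
It suffices to prove that the last sum diverges in probability.

Let $A=ra$, and let $u(b)$ be the wavelet coefficient of $V$ at scale $A$ and shift $b$. On $[0,1]$, $\psi$ is a polynomial of degree less than $J$. So $u$ vanishes outside the two windows
$$|b-r_0a|<a/3\qquad\mbox{and}\qquad|b-(r_0-r)a|<a/3 .$$
In these windows the values of $\psi$ involved are $O(r^{-k})$, so that $|u(b)|\le CA^dr^{(1-m)/2}$.

The same support property holds when $2J$ differences are replaced by $J$ differences. So the restriction of $u$ to each window is the $J$-th difference of a finitely supported sequence. It is thus orthogonal to the polynomials of degree less than $J$, and its Fourier transform at $\lambda/a$ is $O(aA^dr^{(1-m)/2}\min(1,|\lambda|^J))$. By (\ref{symb}) and (\ref{alias}),
\begin{equation}\label{Hr}
\int\min(1,\lambda^{2J})|H_r|^2\le Cr^{1-m},\qquad\int\min(1,\lambda^2)|H_r|^2\le Cr^{-2}.
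\end{equation}
By (\ref{erep}), the sum of $u(b)e(A,b)$ over a complete window therefore has standard deviation $O(aA^{2d}r^{1-m})$. The sum of $u^2(b)$ satisfies the same bound. Now
$$x'_r-x_r=\frac1{c_0KA^{2d}(N-A)}\sum_{b=1}^{N-A}\Big(2(\tau'-\tau)\,u(b)\,e(A,b)+(\tau'-\tau)^2u^2(b)\Big).$$

{\it The scales $r\ne r_0$.} Each window is either contained in $[1,N-A]$ or disjoint from it. So $\E(x'_r-x_r)^2\le Cr^{2-2m}/n^2$.

The variable $1+x_r$ is a sum $\sum\lambda_i\chi^2_i$ of independent $\chi^2(1)$ variables with weights $\lambda_i\ge0$. By (\ref{single}) and $\ell=o(n)$, we have $\sum\lambda_i\ge1/2$ and $\max\lambda_i\le1/12$ for all $r\le\ell$ and large $N$. By concavity of the logarithm,
$$\E(1+x_r)^{-2}=\int_0^\infty s\prod_i(1+2s\lambda_i)^{-1/2}ds\le\int_0^\infty s(1+s/6)^{-3}ds<\infty .$$
Hence $\E|y_r'-y_r|\le Cr^{1-m}/n$, and $\sum_{r\ne r_0}|w_r|\,\E|y'_r-y_r|\le C\ell/n\to0$.

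{\it The scale $r=r_0$.} The second window is now cut in half by the constraint $b\ge1$. For bounded $s$, we have $\psi(1+s/r_0)=p_1r_0^{-k}s^k\I_{s<0}/k!+O(r_0^{-k-1})$. Convergence of Riemann sums gives
$$\frac{1}{aA^dr_0^{(1-m)/2}}\sum_{1\le b<a/3}u(b)\longrightarrow p_1\int_0^\infty\!\!\int_{-\infty}^tz^{(2J)}(s)\frac{(s-t)^k}{k!}\,ds\,dt=(-1)^{k+1}p_1z^{(2J-k-2)}(0)\ne0 .$$
By (\ref{Hr}), $e(A,b)-e(A,0)$ has standard deviation $O(A^d/r_0)$ in this window. So, for some constant $c_3\ne0$,
$$n\,r_0^{(m-1)/2}(x'_{r_0}-x_{r_0})=c_3\,(\tau'-\tau)\,A^{-d}e(A,0)+o_P(1).$$
Both random factors on the right are Gaussian, with variances bounded away from $0$. Their product is therefore bounded away from $0$ in probability. Since $x_{r_0}$ and $x'_{r_0}$ tend to $0$ in probability, the same expansion holds for $y'_{r_0}-y_{r_0}$. Finally, by (\ref{large}),
$$|w_{r_0}|\,r_0^{(1-m)/2}/n\ \ge\ \ell^{(m-5)/2-\epsilon}/n\longrightarrow\infty$$
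when $\epsilon$ is small enough. This completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{taper}]
We repeat Step 1 of the proof of Theorem \ref{test}, now with $\Delta(v)=\int\omega(s)e^{insv}ds$, which decreases faster than any power of $\jb{nv}$.

The function $\Delta_r$ is replaced by $N^{-1}\sum_b\omega(b/N)e^{ibv/a}$. By Poisson's formula, this equals $\Delta(v)+O(N^{-p})$ for $|v|\le\pi a$ and every $p$. The error is negligible by Lemma \ref{norm}(a). The contributions of $\epsilon_r$ are still bounded by the left-hand sides of (\ref{al1}) and (\ref{al2}). Since $a\ge\sqrt n$ and $\ell\le n^{1/3}$, these are $O(n^{(1+4d-k)/3})$ and $O(n^{(5-m)/6})$. Both tend to $0$. In particular $n\|\beta\|^2\to0$.

The remaining kernel is $\rho_a(\lambda)\rho_a(\mu)\,(G_r-iv\kappa_r^0)\,\Delta(v)$. By Lemma \ref{kern},
$$n\iint|\rho_a(\lambda)\rho_a(\mu)-1|^2\,\|G_r\|^2|\Delta|^2\le C\ell\,a^{-2d'}\to0 .$$
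By (\ref{k1}) and $\jb{\ell\Lambda}\le\jb{\ell\nu}\jb{nv}$,
$$n\iint v^2\|\kappa_r^0\|^2|\Delta|^2\le Cn\,\ell^3\int v^2\jb{nv}^m|\Delta(v)|^2dv\le C\ell^3/n^2\to0 .$$
Thus $\sqrt n\,\|x-B\|=o_P(1)$. As in (\ref{log}), $\sqrt n\,\|y-B\|=o_P(1)$.

Step 2 of the proof of Theorem \ref{test} applies to $\xi=\sqrt{n/c_\omega}\,\Gamma^{-1/2}B$, because $n\int|\Delta|^2=2\pi c_\omega$ and convolution by $\Delta$ has norm $2\pi\sup\omega/n$. The limit of $\widetilde T^\omega_N$ then follows from (\ref{bulk}), Lemma \ref{norm}(e) and $n\|{\cal P}B\|^2=O_P(1)$. The limit of $\widetilde d_N^{\,\omega}$ follows as in the proof of Theorem \ref{est}(i).
\end{proof}

\end{document}
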